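# A Short Proof that Robust Bilevel Optimization Identifies the Label Noise Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the identifiability theorem of Lin et al. (2023, Theorem 1): the true noise transition matrix is the unique population minimizer of their bilevel objective, ROBOT. The original argument imports a theorem on forward correction and a theorem on robust losses, the latter proved separately for two kinds of noise. Our proof imports neither. We sample a label from the classifier, which turns each robust risk into an error probability. One chain of inequalities then handles both kinds of noise, under weaker hypotheses. We also show that the noise condition cannot be reduced to diagonal dominance, and we correct the accompanying finite-sample statement.

## 1 Introduction

Large training sets often contain wrong labels. When the errors depend only on the class, they are described by a transition matrix $T^*$, which can be used to correct the training loss (Patrini et al., 2017). This raises the question of when noisy data determine $T^*$.

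Earlier answers rely on anchor points (Liu & Tao, 2015; Patrini et al., 2017) or on a minimum volume principle (Li et al., 2021). Lin et al. (2023) instead train a corrected classifier for each candidate matrix $T$ and score it with a robust loss on noisy labels. Their main theorem says that $T^*$ receives a strictly better score than any other candidate. Their proof, the only one we know of, leaves its two substantial steps to Patrini et al. (2017) and to Ghosh et al. (2017) and Wang et al. (2019).

We prove the theorem from the definitions. If a label $Z$ is drawn from the classifier's output and the clean label is $Y$, the noisy label agrees with $Z$ with probability $T^*_{ZY}$. It therefore suffices to compare this entry with the diagonal entry $T^*_{YY}$. The sampling view of the loss appears in Janocha & Czarnecki (2017). Chen et al. (2021) compare with the diagonal in this way for hard classifiers and deterministic labels. We combine the two ideas and observe that the comparison needs to be tight only at the true posterior, which removes the case distinction. Appendix B discusses related work.

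**Contribution.**

- We prove the identifiability theorem in two short paragraphs, without auxiliary lemmas or cited results.
- The proof uses one noise condition, which contains both classical regimes, and needs injectivity only at $T^*$.
- We show by counterexample that diagonal dominance alone is insufficient. We also show that vanishing optimization error does not imply convergence to $T^*$.

## 2 Robust Bilevel Optimization (ROBOT)

**Preliminaries.** Let $X$ be the input and let $Y,\tilde Y\in[K]$ be the clean and noisy labels, where $K\ge2$ and
$$P(\tilde Y=z\mid Y=y,X)=T^*_{zy}.$$
As in Lin et al. (2023, Section 1), $T^*$ is invertible. Write $p(X)$ for the clean posterior, so that the noisy posterior is $T^*p(X)$. Let $\mathcal D$ and $\tilde{\mathcal D}$ be the laws of $(X,Y)$ and $(X,\tilde Y)$.

A classifier $f_\theta$ maps inputs to probability vectors. The inner loss $\ell$ is nonnegative and is cross entropy by default. The robust loss is mean absolute error (MAE), $\|u-e_y\|_1$, or reverse cross entropy (RCE), $c\sum_{k\ne y}u_k$ with $c>0$. Both are positive multiples of $1-u_y$, so we take
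$$\ell_{\rm rob}(u,y)=1-u_y .$$
Remark 1 covers other robust losses. We denote the clean and noisy robust risks of $f_\theta$ by $\mathcal L_{\rm rob}(\theta,\mathcal D)$ and $\mathcal L_{\rm rob}(\theta,\tilde{\mathcal D})$.

Let $\mathcal T$ be any set of column-stochastic matrices containing $T^*$. Lin et al. use the set $\mathcal T_+$ of those with positive entries. With infinite samples, ROBOT is
$$\min_{T\in\mathcal T}\ \mathcal L_{\rm rob}(\hat\theta(T),\tilde{\mathcal D}),\qquad \hat\theta(T)\in\arg\min_\theta\ \mathbb E\,\ell(Tf_\theta(X),\tilde Y),\tag{1}$$
where $\hat\theta$ is a fixed choice of inner minimizers.

### 2.1 The Existing Proof and Its Limitation

The original proof first cites the consistency of forward correction, which Patrini et al. (2017, Theorem 2) prove by building a new link function from the inverse transition matrix. It then uses an identity saying that the noisy and clean robust risks differ by a constant. This identity fails for MAE and RCE, since even symmetric noise rescales these risks. The step can be repaired by using noise tolerance instead:
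$$\arg\min_\theta\mathcal L_{\rm rob}(\theta,\tilde{\mathcal D})=\arg\min_\theta\mathcal L_{\rm rob}(\theta,\mathcal D).\tag{2}$$
Ghosh et al. (2017, Theorems 1 and 3) and Wang et al. (2019, Theorem 1) establish noise tolerance in two regimes, with a separate calculation for each:

- **(a)** The noise is symmetric with rate $\eta<1-1/K$.
- **(b)** We have $T^*_{zy}<T^*_{yy}$ for all $z\neq y$, and the minimum clean robust risk is zero.

Condition 1 of Lin et al. is presented as a restatement of Wang et al.'s theorem. It asserts (2) under bounds on the noise rates, but it omits the zero-risk requirement and allows equality in (b). It can be taken to assume either (2) itself or the hypotheses of the theorem it restates. We prove identifiability in both senses. If only the printed bounds on the noise rates are assumed, the conclusion is false (Proposition 2).

## 3 Identifiability by Sampled Predictions

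### 3.1 Conditions and Assumptions

Define the smallest gap below the diagonal entries by
$$\gamma:=\min_{z\ne y}\,(T^*_{yy}-T^*_{zy}).$$
Say that distinct classes $y$ and $z$ *overlap* if $\mathbb E[p_y(X)p_z(X)]>0$.

**Condition 1.** *We have $\gamma>0$, and $T^*_{yy}-T^*_{zy}=\gamma$ whenever $y$ and $z$ overlap.*

Both regimes satisfy this condition. In (a), every gap equals $1-K\eta/(K-1)>0$. In (b), $Y$ is a function of $X$, so no classes overlap. The remaining hypotheses are those of Lin et al., with the last one weakened.

**Condition 2.** *There is a parameter $\theta^*$ with $f_{\theta^*}=p$.*

**Condition 3.** *The inner loss is strictly proper: for each distribution $q$ on $[K]$, the unique minimizer of $u\mapsto\mathbb E_{k\sim q}\,\ell(u,k)$ is $q$.*

**Assumption 1.** *$\mathcal L_{\rm rob}(\theta^*,\mathcal D)<\mathcal L_{\rm rob}(\theta,\mathcal D)$ whenever $\theta\ne\theta^*$.*

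**Assumption 2.** *$\hat\theta(T)\ne\hat\theta(T^*)$ whenever $T\ne T^*$.*

Lin et al. assume that $\hat\theta$ is injective, which implies Assumption 2.

### 3.2 Theoretical Analysis

**Theorem 1** (Identifiability)**.** *Under Conditions 1–3 and Assumptions 1–2,*
$$\mathcal L_{\rm rob}(\hat\theta(T^*),\tilde{\mathcal D})<\mathcal L_{\rm rob}(\hat\theta(T),\tilde{\mathcal D})\qquad\text{for every }T\in\mathcal T\setminus\{T^*\}.$$
*The same holds for an arbitrary robust risk if Condition 1 is replaced by (2).*

*Proof.* The conditional law of $\tilde Y$ given $X$ is $T^*f_{\theta^*}(X)$. By strict propriety, any inner minimizer $\theta$ at $T^*$ satisfies $T^*f_\theta(X)=T^*f_{\theta^*}(X)$ almost surely, and hence $f_\theta(X)=f_{\theta^*}(X)$ almost surely. Assumption 1 permits only one such parameter, so $\hat\theta(T^*)=\theta^*$.

Fix $T\neq T^*$. By Assumption 2, $\theta:=\hat\theta(T)\ne\theta^*$. Given $X$, draw $Z\sim f_\theta(X)$ and $Z^*\sim f_{\theta^*}(X)$, independently of $(Y,\tilde Y)$. The robust risks are the error probabilities of these guesses, so Assumption 1 says that $P(Z\ne Y)>P(Z^*\neq Y)$. Therefore
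$$
\begin{aligned}
P(Z=\tilde Y)=\mathbb E\,T^*_{ZY}&\le \mathbb E\,T^*_{YY}-\gamma\,P(Z\ne Y)\\
&<\mathbb E\,T^*_{YY}-\gamma\,P(Z^*\ne Y)=\mathbb E\,T^*_{Z^*Y}=P(Z^*=\tilde Y).
\end{aligned}\tag{3}
$$
The first inequality is the definition of $\gamma$. It is an equality for $Z^*$ by Condition 1, because $P(Z^*=z,Y=y)=\mathbb E[p_z(X)p_y(X)]$. Taking complements in (3) proves the claim.

If (2) is assumed instead, then $\theta^*$ is the unique minimizer of the noisy risk by Assumption 1, and (3) is unnecessary. $\square$

**Remark 1** (Other robust losses)**.** Display (3) also covers general symmetric losses in the settings of Ghosh et al. (2017, Theorems 1 and 3). Normalize the loss so that $\sum_z\ell_{\rm rob}(u,z)=K-1$, and give the guess $z$ the weight $1-\ell_{\rm rob}(f_\theta(X),z)$. These weights sum to one. In regime (a), both comparisons with the diagonal are identities, linear in the weights, so the signs of the weights do not matter. In regime (b), Ghosh et al. require $0\le\ell_{\rm rob}\le1$. The weights are then probabilities, and zero clean risk gives $Z^*=Y$.

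Table 1: The two proofs, including the work done in the cited results.

| | Imported results | Inner problem | Outer problem |
|---|---|---|---|
| Lin et al. (2023) | Forward consistency and noise tolerance | Change of link function | Separate calculations for (a) and (b) |
| This paper | None | Definition of a proper loss | Display (3) |

## 4 Scope of the Guarantees

The proof of Theorem 1 is complete and uses nothing from this section. We now justify our treatment of the noise condition and examine the companion result of Lin et al. In Propositions 1 and 2, $\ell$ is cross entropy and $\mathcal T=\mathcal T_+$.

**The Noise Condition.** Forward correction by a nearly uniform matrix almost minimizes the robust risk.

**Proposition 1.** *For $s>0$, let $T_s=(\mathbf 1\mathbf 1^\top+sI)/(K+s)$. Then*
$$\mathcal L_{\rm rob}(\hat\theta(T_s),\tilde{\mathcal D})\le\inf_\theta\mathcal L_{\rm rob}(\theta,\tilde{\mathcal D})+s/2 .$$

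The proof is in Appendix A.1. Identifiability thus forces $\hat\theta(T^*)$ to minimize the noisy robust risk over the whole model. Diagonal dominance does not ensure this.

**Proposition 2.** *There is a binary problem with $\gamma>0$ for which Conditions 2–3 and Assumption 1 hold and $\hat\theta$ is injective, but $T^*$ does not minimize (1).*

The example is in Appendix A.2. Allowing equality in regime (b) while keeping zero clean risk adds no cases in the setting of Lin et al., as Appendix A.3 shows.

**Finite Samples.** Fix $\hat\theta$ independently of a validation set of $n$ independent noisy samples. Let $\mathcal F=\{\ell_{\rm rob}(f_{\hat\theta(T)}(\cdot),\cdot):T\in\mathcal T\}$, where $\ell_{\rm rob}$ may be any loss with values in $[0,M]$. Let $N$ be the $\epsilon$-covering number of $\mathcal F$ in the supremum norm.

**Theorem 2** (Finite Sample Generalization)**.** *If $\hat T$ minimizes the validation risk to within $\epsilon$, then with probability at least $1-\delta$,*
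$$\mathcal L_{\rm rob}(\hat\theta(\hat T),\tilde{\mathcal D})\le\inf_{T\in\mathcal T}\mathcal L_{\rm rob}(\hat\theta(T),\tilde{\mathcal D})+3\epsilon+M\sqrt{\frac{2\ln(2N/\delta)}{n}}.$$

Lin et al. derive this bound in their Appendix A.6, although their Theorem 2 displays $2\epsilon$. Our Appendix A.4 proves it with one application of Hoeffding's inequality and a union bound, and shows that the constant $3$ cannot be lowered.

Their Theorem 2 also asserts that $\hat T\to T^*$ as $\epsilon\to0$ and $n\to\infty$. This fails for approximate solutions. In the setting of Proposition 1, suppose that $\mathcal F$ has finite covers at every scale. By the law of large numbers, the largest deviation $\Delta_n$ between empirical and population risks on $\mathcal F$ tends to zero almost surely. The matrix $T_{1/n}$ therefore has optimization error at most $1/(2n)+2\Delta_n\to0$. Yet it converges to the singular matrix $\mathbf 1\mathbf 1^\top/K\neq T^*$. We make no claim about exact empirical minimizers.

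## 5 Conclusion

We proved the identifiability theorem for ROBOT from the definition of a proper loss and one comparison of error probabilities. The argument treats symmetric and asymmetric noise together. It retains Assumption 1, which is restrictive, and identifiability alone does not make approximate solutions consistent.

## Reproducibility Statement

This paper contains no experiments. Section 3 gives all hypotheses and the complete proof of Theorem 1. Appendix A proves the supplementary results.

## A Proofs

### A.1 Proof of Proposition 1

Put $a_\theta=f_\theta(X)_{\tilde Y}\in[0,1]$. The inner risk at $T_s$ is $\ln(K+s)-\mathbb E\ln(1+sa_\theta)$. Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, every $\theta$ satisfies
$$s\,\mathbb E\,a_{\hat\theta(T_s)}\ge\mathbb E\ln(1+sa_{\hat\theta(T_s)})\ge\mathbb E\ln(1+sa_\theta)\ge s\,\mathbb E\,a_\theta-s^2/2 .$$
Divide by $s$ and use $\mathcal L_{\rm rob}(\theta,\tilde{\mathcal D})=1-\mathbb E\,a_\theta$. $\square$

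### A.2 Proof of Proposition 2

Let $X$ be uniform on four points. Encode a distribution $(r,1-r)$ by $2r-1$, so that a classifier is a vector $v\in[-1,1]^4$. A matrix in $\mathcal T_+$ acts by $v\mapsto\alpha\mathbf 1+\beta v$, where $|\alpha|+|\beta|<1$, and is determined by $(\alpha,\beta)$.

Take the clean posterior $v^*=(-3,-1,1,3)/100$, the parameter space $\{v:\|v\|_2\le\|v^*\|_2\}$, and
$$T^*=\begin{pmatrix}0.8&0.1\\0.2&0.9\end{pmatrix}.$$
The noisy posterior is $w=-0.1\cdot\mathbf 1+0.7v^*$. The clean and noisy robust risks are $\frac12-\frac18\langle v^*,v\rangle$ and $\frac12-\frac18\langle w,v\rangle$. Hence Conditions 2–3 and Assumption 1 hold, and the first paragraph of the proof of Theorem 1 gives $\hat\theta(T^*)=v^*$. As $w$ is not parallel to $v^*$, the vector $v^*$ does not minimize the noisy risk. By Proposition 1, $T_s$ scores strictly better than $T^*$ for small $s$.

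It remains to check injectivity. If $\beta=0$, every $v$ is an inner minimizer, and we choose $v=\alpha\mathbf 1/100$. If $\beta\ne0$, an inner minimizer $v$ exists by compactness. The first-order condition on the ball is
$$\frac{\beta(w_i-\alpha-\beta v_i)}{1-(\alpha+\beta v_i)^2}=\lambda v_i\quad(i=1,\dots,4),\qquad\lambda\ge0 .$$
With $\mu=\lambda/\beta$, this says that $w_i=Q(v_i)$, where
$$Q(t)=\alpha+\beta t+\mu t\bigl(1-(\alpha+\beta t)^2\bigr).$$
The four $w_i$ are distinct, so the four $v_i$ are distinct. Thus $v$ differs from every vector chosen for $\beta=0$. By interpolation, it also determines the coefficients of $Q$:
$$c_0=\alpha,\qquad c_1=\beta+\mu(1-\alpha^2),\qquad c_2=-2\mu\alpha\beta,\qquad c_3=-\mu\beta^2 .$$
This gives $\alpha$, and we recover $\beta$ as follows.

- If $c_3=0$, then $\beta=c_1$.
- If $c_3\ne0$ and $\alpha\ne0$, then $\beta=2\alpha c_3/c_2$.
- If $\alpha=0$, then $\mu\beta\ge0$ shows that $\beta$ has the sign of $c_1$ and that $|Q(t)|\le|c_1||t|$ on $[-1,1]$. Hence $|c_1|\ge\|w\|_2/\|v^*\|_2>4$. Now $|c_3|=\beta^2(|c_1|-|\beta|)$ determines $|\beta|$, because $b\mapsto b^2(|c_1|-b)$ is strictly increasing on $(0,1)$.

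So $v$ determines $T$. $\square$

### A.3 Deterministic Labels

Suppose that $\ell$ is cross entropy, $T^*\in\mathcal T=\mathcal T_+$, and $Y$ is a function of $X$. We show that Condition 2 and Assumption 1 then exclude Assumption 2, whatever the value of $\gamma$. For cross entropy and positive $T^*$, the zero-risk regime therefore requires a restricted candidate set, which Theorem 1 allows.

Solve $(T^*)^\top W=\mathbf 1\mathbf 1^\top-I$ and put $T_{jy}=T^*_{jy}(1+sW_{jy})$. For small $s>0$, we have $T\in\mathcal T_+\setminus\{T^*\}$. The numbers
$$b_{ky}:=\sum_j\frac{T^*_{jy}T_{jk}}{T_{jy}}=\sum_j\frac{T_{jk}}{1+sW_{jy}}$$
satisfy $b_{yy}=1$ and $b_{ky}=1-s+O(s^2)<1$ for $k\ne y$. By Jensen's inequality, every probability vector $u\neq e_y$ satisfies
$$\sum_jT^*_{jy}\ln\frac{(Tu)_j}{T_{jy}}\le\ln\sum_ku_kb_{ky}<0 .$$
Thus $p(X)=e_Y$ is the unique pointwise inner minimizer at $T$. Assumption 1 gives $\hat\theta(T)=\theta^*=\hat\theta(T^*)$. $\square$

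### A.4 Proof of Theorem 2

Write $\mathbb E_n$ for the validation average and $\hat h\in\mathcal F$ for the loss function of $\hat T$. Let $t=M\sqrt{2\ln(N/\delta)/n}$, and fix $h\in\mathcal F$ with
$$\mathbb Eh+t\le\inf_{h'\in\mathcal F}\mathbb Eh'+M\sqrt{2\ln(2N/\delta)/n}.$$
Take an $\epsilon$-cover of size $N$, clipped to $[0,M]$. Hoeffding's inequality (1963) states that an average of $n$ independent variables in $[-M,M]$ falls more than $t$ below its mean with probability at most $e^{-nt^2/(2M^2)}=\delta/N$. So, with probability at least $1-\delta$, every $g$ in the cover satisfies $\mathbb E(g-h)\le\mathbb E_n(g-h)+t$. Choosing $g$ within $\epsilon$ of $\hat h$ gives
$$\mathbb E(\hat h-h)\le\mathbb E_n(\hat h-h)+2\epsilon+t\le3\epsilon+t.\qquad\square$$

**The constant 3.** Let $K=2$, $\epsilon\le1/3$, $Y=\tilde Y=1$, and let $X$ be uniform on $[0,1]$. Take the classifiers whose loss at label $1$ is $0$, $2\epsilon$, or $3\epsilon-2\epsilon\mathbf 1_S(x)$ for a finite set $S$. There are continuum many positive stochastic matrices with equal columns, and every classifier is an inner minimizer at each of them. We may therefore choose $\hat\theta$ so that all these classifiers occur. The first two form an $\epsilon$-cover, so $N\le2$. When $S$ is the set of validation inputs, the excess empirical risk is $\epsilon$ and the excess population risk is $3\epsilon$, for every $n$.

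## B Related Work

**Loss Correction Methods.** The consistency of forward correction is due to Patrini et al. (2017), and the first paragraph of our proof rederives it. Toner & Storkey (2023) also apply propriety directly to the noisy posterior, to bound the corrected risk from below.

**Robust Loss Functions.** Ghosh et al. (2017) derive an affine relation between clean and noisy risks for symmetric noise, and use the gaps $T^*_{yy}-T^*_{zy}$ for asymmetric noise. Wang et al. (2019) adapt both calculations to RCE. The closest precedent for (3) is the bound of Chen et al. (2021) on clean error by excess noisy error divided by $\gamma$, which assumes a perfect classifier. Janocha & Czarnecki (2017, Proposition 1) interpret MAE as a misclassification probability. Zhang & Sabuncu (2018) and Englesson & Azizpour (2021) give other families of losses that tend to MAE, as the rescaled corrected loss does in Proposition 1.

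**Bilevel Estimation.** ROBOT, its identifiability statement, and the plan of passing from $T^*$ to $\theta^*$ and back are due to Lin et al. (2023). De Juan et al. (2026) point out that Assumption 1 often fails, and obtain finite-sample guarantees for a different estimator based on selective classification.
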